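# Option hedging by a market maker in a Markov renewal model: a face-lifted Bachelier limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a market maker with exponential utility who has written a European option in the Markov renewal limit order book of Fodra and Pham. She posts limit orders at the best quotes, and may trade at most $D\ge 0$ lots at market after each price move. Price jump intensities are bounded above and away from zero, and the payoff is Lipschitz and affine at infinity up to a bounded term. The option has maturity of order $n^2$ and delta of order $n$, and the risk aversion $\gamma_n\to0$ satisfies $n\gamma_n\to A\in[0,\infty]$. Outside one borderline case, we find the limit of the rescaled value function and, when it is finite, explicit strategies that approach it. The agent keeps her whole risk-neutral market making profit, and values the option at the Bachelier price of a *face-lifted* payoff. This is the smallest majorant of the payoff that is semiconcave for a modulus computed from the order book parameters. There is no lift for $A=0$. For $A=\infty$ the lift is the concave envelope if $D=0$, and that of a gamma constraint if $D\ge1$. With limit orders only, there is a sharp threshold for the number of calls that can be written at a finite limiting price.

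**Keywords:** market making, Markov renewal process, adverse selection, exponential utility, indifference price, face-lifting, gamma constraint.

## 1 Introduction

Two lines of research bear on the cost of hedging an option in an electronic market.

(i) *Market making.* Following [1], an agent controls her inventory through limit orders whose execution is random. Fodra and Pham [10] placed this problem in a tick-by-tick model in which the price mean-reverts, the order flow depends on the price, and a price jump executes the orders that it crosses. They solved the risk-neutral problem and expanded the value function in a small quadratic penalty at a fixed horizon. For tractability they left exponential utility aside. General utilities are treated in [13] for small spreads around a diffusion price.

(ii) *Scaling limits of indifference prices.* Barles and Soner [2] obtained a nonlinear Black–Scholes equation under proportional costs. Volatility control problems arise for discrete hedging dates [6] and trinomial trees [8], and a trichotomy of limiting prices for large positions is described in [14]. In these works the hedger trades whatever quantity she decides to trade.

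Hedging with limit orders lies between the two. It has been formulated as a stochastic control problem, for instance in [5]. Carmona and Webster [4] derived a macroscopic self-financing equation in which limit orders can hedge only options of negative convexity. They take the inventory to be a given Itô process and leave fill rates outside their scope. To our knowledge, no limiting option price has been derived from a model in which the hedger has to wait for her fills.

The goal of this paper is to derive that price in the model of [10]. We keep the microstructure fixed and consider the liability $n^2g(P_{n^2T}/n)$. Its gamma is of the order of one lot per tick, and its value is comparable to the market making profit earned up to maturity. Let $\gamma_n\to 0$ and $n\gamma_n\to A$. Under the assumptions in the abstract, and when the initial hedge is exchanged at the mid-price, the indifference price divided by $n^2$ converges to
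$$V_A(x)=\mathbb E\,\hat g_A(x+\sigma W_T).$$
If $D=0$, this requires the position to be below the threshold described after the table. Here $\sigma$ is the long-run volatility, and $\hat g_A$ is the smallest function $f\ge g$ such that
$$\forall x\ \exists y\ \forall r:\qquad f(x+r)\le f(x)+yr+c_A(r),\qquad c_A(r)=\frac1A\int_0^{|r|}\kappa(Av)\,dv .$$
The function $\kappa$ is the Laplace exponent of the quantity that can be bought while the price gains one tick. It is obtained from a quadratic equation. There are four regimes.

| Regime | Payoff that is priced |
|---|---|
| $A=0$ | $g$ itself, whatever its convexity |
| $0<A<\infty$ | the nonlocal face-lift $\hat g_A$, with $c_A(r)$ of order $\lvert r\rvert^{3/2}$ near $0$ |
| $A=\infty$, $D=0$ | the concave envelope of $g$ |
| $A=\infty$, $D\ge1$ | the smallest majorant of $g$ with second derivative at most $D$ |

The third line is a counterpart of the conclusion of [4], and the first shows that this conclusion does not extend to low risk aversion. The fourth line is the Bachelier form of the face-lift of Soner and Touzi [15]. The gamma constraint is an assumption there, and here it follows from the bound on market orders. For $D=0$ we also find a threshold. The limiting price of a book of calls is finite if the limit of
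$$\text{risk aversion}\times\text{number of calls}\times\text{tick}$$
is below $\log(1/p_*)$, and infinite if it is above. Here $p_*$ is the probability that the price repeats its last move before any fill occurs on the other side.

The closest result that we know is due to Dolinsky and Moshe [7]. In a Bachelier model with vanishing linear price impact, they also obtain the frictionless price of a modified payoff. Their modification is a single quadratic sup-convolution, and their proof uses convex duality and a linear feedback. Our controls are discrete and our executions random, and both the lift and the proof are different. The lower bound uses a cascade of fast price runs. The upper bound rests on a pathwise inequality that reduces the hedging loss to a random walk indexed by the price records. Face-lifting in constrained hedging goes back to [3], and price runs play the role of the crashes postulated in [11].

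The paper is organized as follows. Section 2 recalls the model. Section 3 introduces $\kappa$ and the face-lift. Section 4 states the limit theorem and its consequences, and Section 5 proves it. We conclude in Section 6. Standard martingale estimates are collected in the Appendix.

#### Notation

For stopping times $\varrho\le\varrho'$ clear from the context, $\Delta X:=X_{\varrho'}-X_\varrho$ and $\Delta t:=\varrho'-\varrho$. We write $\mathbb E_\varrho$ for conditional expectation at $\varrho$, and
$$\mathcal E^u_\varrho[X]:=u^{-1}\log\mathbb E_\varrho\, e^{uX},\qquad u>0.$$
This functional is nondecreasing in $u$, dominates $\mathbb E_\varrho$, and has the tower property. By Hölder's inequality,
$$\mathcal E^u_\varrho[X+X']\le\mathcal E^{u'}_\varrho[X]+\mathcal E^{u''}_\varrho[X']\qquad\text{if } \tfrac1u=\tfrac1{u'}+\tfrac1{u''}.\tag{1.1}$$
Constants $C$ may change from line to line and never depend on $n$.

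## 2 Stock price and executions in the limit order book

### 2.1 Markov renewal model

Prices are measured in ticks, so the half spread is $\delta=1/2$. The state of the market consists of the mid-price $P_t\in\mathbb Z$, the direction $I_t\in\{\pm1\}$ of its last jump, and the time $S_t$ elapsed since that jump. For $\nu=\pm$, side $\nu$ of the book is the ask if $\nu I_t=1$ and the bid otherwise. As in [10], side $+$ is called strong and side $-$ weak. There are two kinds of *events*.

1. *Price jumps.* At rate $h_\nu(S_{t-})$, the price moves by $\nu I_{t-}$ and $(I,S)$ becomes $(\nu I_{t-},0)$. A limit order of the agent on side $\nu$ is executed in full, for $L\ge1$ lots, at its limit price.
2. *Small trades.* At rate $\lambda_\nu(S_{t-})$, a trade arrives on side $\nu$. A limit order of the agent on that side is executed for an independent quantity with law $\vartheta_\nu$ on $\{0,\dots,L\}$ and mean $\vartheta^1_\nu$.

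Throughout the paper we assume:

**(H)** The functions $h_\pm,\lambda_\pm$ are bounded and measurable, and $h_\pm\ge\underline h>0$.

The lower bound is not assumed in [10]. Let $N_t$ count the events, and define the clock $\Theta_t:=t+N_t$. Put $h=h_++h_-$ and $\mu=h_+-h_-$, and set
$$\mathcal R\varphi(s):=\int_s^\infty\varphi(v)e^{-\int_s^vh}dv,\qquad \bar\tau:=\mathcal R1(0),\qquad\alpha:=\mathcal R\mu(0),$$
$$\theta:=\frac{\mathcal R\mu}{1-\alpha},\qquad \sigma^2:=\frac{1+\alpha}{(1-\alpha)\bar\tau}.$$
Thus $\bar\tau$ is the mean time between jumps, and $\alpha\in(-1,1)$ is the correlation of consecutive jumps. The function $\theta$ is the trend indicator $\theta^\infty$ of [10], and $\sigma$ is the volatility of the diffusive limit studied in [9].

### 2.2 The agent strategy

A *strategy* consists of predictable processes $\ell^\pm\in\{0,1\}$, which indicate whether an order of size $L$ is posted on each side, and of market orders. Immediately after each price jump, and knowing its direction, the agent may buy at the new ask or sell at the new bid at most $D$ lots, where $D\ge0$ is an integer. The model of [10] is the case $D=0$. Every lot traded costs a fee $\varepsilon\ge0$.

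Let $Y$ be the inventory and $\Pi$ the portfolio value at the mid-price, normalized by $\Pi_0=0$. An event changes $Y$ by at most $L+D$, and
$$\Big|\Delta\Pi-\int_{(\varrho,\varrho']}Y_{t-}\,dP_t\Big|\le C\,\Delta N.\tag{2.1}$$

Two strategies play a special role.

**The greedy strategy.** Let
$$G_\nu(s):=\lambda_\nu(s)\vartheta_\nu^1\big(\delta-\varepsilon-\nu\theta(s)\big)-h_\nu(s)L\big(\delta+\varepsilon+\theta(0)\big).$$
The agent posts on side $\nu$ when $G_\nu(S_{t-})>0$. If $|\theta(0)|>\delta+\varepsilon$, she also trades $D$ lots in the direction of $I_t\theta(0)$ after each jump. For $D=0$ this is the long-horizon risk-neutral policy of [10]. Its profit rate is
$$\omega:=\mathcal RG(0)/\bar\tau\ge0,\qquad G:=G_+^++G_-^++D\,h\,\big(|\theta(0)|-\delta-\varepsilon\big)^+ .$$

**The buying strategy.** The agent always posts at the bid, never at the ask, and buys $D$ lots after each jump. Let $B_t$ be the quantity bought in this way. The process $B$ is exogenous, and under any strategy each jump of $Y$ is at most the simultaneous jump of $B$. Its mean rate is
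$$m:=\frac{2D+L+\mathcal R(\lambda_+\vartheta_+^1+\lambda_-\vartheta_-^1)(0)}{2\bar\tau}>0 .$$
The *selling strategy* is its mirror image. The model is invariant under $(P,I,Y)\mapsto(-P,-I,-Y)$, so we only ever treat the buying case.

**Proposition 2.1.** *Let $\varrho\le\varrho'$ be bounded stopping times and $K\ge1$. The following hold uniformly in the initial state.*

1. *$|\mathbb E_\varrho\Delta P|\le C$. If $\Delta t\le K$, then $\mathbb E_\varrho(\Delta P)^2\le CK$ and $|\mathbb E_\varrho[(\Delta P)^2-\sigma^2\Delta t]|\le C\sqrt K$. As $t\to\infty$, the law of $(P_t-P_0)/\sqrt t$ tends to $\mathcal N(0,\sigma^2)$ in the Wasserstein-1 distance.*
2. *For any strategy and deterministic $\varrho'$, $\ \mathbb E_\varrho\Delta\Pi\le\omega\Delta t+C(1+|Y_\varrho|)$.*
3. *If the greedy strategy is used on $(\varrho,\varrho']$ and $\Delta t\le K$, then $\mathbb E_\varrho(\Delta Y)^2\le CK$ and $|\mathbb E_\varrho[\Delta\Pi-Y_\varrho\Delta P-\omega\Delta t]|\le C\sqrt K$.*
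4. *For each $a>0$, $\ \mathbb P(|P_t-P_0|+|B_t-mt|\ge at)\le C_ae^{-t/C_a}$.*

*Proof.* See the Appendix. ∎

## 3 Price runs and the face-lift

### 3.1 Executions during a price run

Let $\tau_j$ be the first time at which $P=P_0+j$, and $\xi_j:=B_{\tau_j}-B_{\tau_{j-1}}$. These times are finite, since $P$ stays at bounded distance from a martingale with bounded jumps and unbounded bracket (see the Appendix). The price moves by one tick, so $(I,S)=(+1,0)$ at every $\tau_j$ with $j\ge1$. Hence $\xi_2,\xi_3,\dots$ are i.i.d. and independent of the past at $\tau_1$. Their common law is that of $\xi:=B_{\tau_1}$ started from $(+1,0)$. We define
$$\kappa(u):=-\log\mathbb E\,e^{-u\xi},\qquad u\ge0 .$$

For $i,j\in\{\pm\}$, with $ij$ the product of the signs and $\hat\vartheta_\nu(u)=\int e^{-uk}\vartheta_\nu(dk)$, let
$$Q_{ij}(u):=e^{-u(D+L\mathbf 1_{j=-})}\int_0^\infty h_{ij}(s)\exp\Big(-\int_0^s\big[h+\lambda_{-i}(1-\hat\vartheta_{-i}(u))\big]\Big)ds .$$

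**Proposition 3.1.** *The function $\kappa$ is increasing and concave, with $\kappa(0)=0$. For $u>0$, $z=e^{-\kappa(u)}$ is the only root in $(0,1)$ of*
$$\Psi(z):=Q_{--}z^2-(1+Q_{++}Q_{--}-Q_{+-}Q_{-+})z+Q_{++}.$$
*Moreover $\kappa(u)\sim\sqrt{2mu}/\sigma$ as $u\to0$, and $\kappa(u)-Du\uparrow\bar\kappa:=\log(1/p_*)$ as $u\to\infty$, where*
$$p_*:=\int_0^\infty h_+(s)\exp\Big(-\int_0^s\big[h+\lambda_-(1-\vartheta_-(\{0\}))\big]\Big)ds\in(0,1).$$

*Proof.* The first claims hold for any Laplace exponent. Starting from $(i,0)$, $Q_{ij}$ is the expectation of $e^{-uB}$ at the first jump, restricted to the event that this jump has direction $j$. Let $z'=\mathbb E e^{-uB_{\tau_1}}$ started from $(-1,0)$. After a downward jump the price must gain two ticks, so
$$z=Q_{++}+Q_{+-}z'z,\qquad z'=Q_{-+}+Q_{--}z'z .$$
Eliminating $z'$ gives $\Psi(z)=0$. The root in $(0,1)$ is unique because $\Psi(0)>0$ and
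$$\Psi(1)=Q_{+-}Q_{-+}-(1-Q_{++})(1-Q_{--})<0 .$$

As $u\to0$, we have $Q_{ij}=(1+ij\alpha)/2+O(u)$ and $1-Q_{i+}-Q_{i-}=b_iu+o(u)$, where $b_++b_-=2m\bar\tau$. Thus $\Psi(1)=-(1-\alpha)m\bar\tau u+o(u)$ and $\Psi'(1)=O(u)$. Expanding $\Psi$ at $1$ gives $(1-z)^2\sim2mu/\sigma^2$.

Finally $\xi\ge D$, with equality exactly when the first jump is upward and no fill precedes it. This event has probability $p_*$. ∎

For $0<A<\infty$ we set
$$c_A(r):=\frac1A\int_0^{|r|}\kappa(Av)\,dv,\qquad\text{and}\qquad c_\infty(r):=\frac{Dr^2}2 .$$
We also set $c_0(0)=0$ and $c_0(r)=\infty$ for $r\ne0$. The following facts are immediate from Proposition 3.1 and will be used freely.

- For $A>0$, $c_A$ is even and convex, $c_A(r)=o(r)$ at $0$, and $c_A(r)/r^2$ is nonincreasing in $|r|$.
- As $|r|\to\infty$, $c_A(r)/|r|$ tends to $\bar\kappa/A$ if $D=0$, and to $\infty$ if $D\ge1$.
- $c_A(r)$ is continuous and nonincreasing in $A\in[0,\infty]$, while $Ac_A(r)$ is nondecreasing in $A\in(0,\infty)$.
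- For $0<u<\infty$ and $R\ge0$,
$$n^2c_{nu}(R/n)=c_u(R),\qquad u\,c_u(R)\ge\tfrac12R\,\kappa(uR).\tag{3.1}$$

### 3.2 The face-lift

Let $c\ge0$ be a finite, even, convex function with $c(r)=o(r)$ at $0$. We say that $f:\mathbb R\to\mathbb R$ is *$c$-semiconcave* if for every $x$ there is $y$ such that
$$f(x+r)\le f(x)+yr+c(r)\qquad\text{for all }r.\tag{3.2}$$
If $f$ is Lipschitz, then $|y|\le\operatorname{Lip}f$, and $y=f'(x)$ for almost every $x$. Hence (3.2) is preserved by mollification and by Gaussian convolution.

The *face-lift* of $g$ is the infimum of its $c$-semiconcave majorants, equal to $+\infty$ if there is none. For $c=c_A$ we denote it by $\hat g_A$, and we put $\hat g_0=g$. In particular, $\hat g_\infty-Dx^2/2$ is the concave envelope of $g-Dx^2/2$.

**Proposition 3.2.** *Let $g$ be Lipschitz, and let $c^k\downarrow c$ be moduli as above. Define*
$$\mathcal T_kf(x):=\inf_{y}\max_{|r|\le k}\big\{f(x+r)-yr-c^k(r)\big\},\qquad g_k:=(\mathcal T_k)^kg .$$
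*Then $g_k$ increases to the face-lift of $g$. The face-lift is either identically $+\infty$, or $c$-semiconcave with Lipschitz constant at most $\operatorname{Lip}g$.*

*Proof.* The operator $\mathcal T_k$ is monotone, is nondecreasing in $k$, does not increase Lipschitz constants, and satisfies $f\le\mathcal T_kf\le f+k\operatorname{Lip}f$. So $g_k$ increases to a limit $g_*$, which is identically $+\infty$ or Lipschitz. A $c$-semiconcave majorant of $g$ is fixed by every $\mathcal T_k$, and therefore dominates $g_*$.

Suppose that $g_*$ is finite, and fix $x$. Since $\mathcal T_kg_k\le g_{k+1}\le g_*$, there is $y_k$ with
$$g_k(x+r)-y_kr-c^k(r)\le g_*(x)+1/k\qquad\text{for }|r|\le k.$$
The choice $r=\pm1$ shows that $(y_k)$ is bounded. Passing to a subsequential limit gives (3.2) for $g_*$. ∎

## 4 The hedging problem and its limit

We call a payoff $g$ *admissible* if it is Lipschitz and there are slopes $a_\pm$ such that $g(x)-a_\pm x$ is bounded on $\mathbb R_\pm$. Every finite portfolio of calls and puts is admissible.

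Fix $T>0$ and $x,y\in\mathbb R$. Let $H:=n^2T$, $P_0=\lfloor nx\rfloor$ and $Y_0=\lfloor ny\rfloor$, with $(I_0,S_0)$ arbitrary. The agent has absolute risk aversion $\gamma_n>0$. Her rescaled certainty equivalent cost is
$$w_n(g,y):=\frac1{n^2}\inf_{\text{strategies}}\mathcal E_0^{\gamma_n}\big[n^2g(P_H/n)-\Pi_H\big].$$
With $W$ a standard Brownian motion, we set
$$V_A(x):=\mathbb E\,\hat g_A(x+\sigma W_T),\qquad\bar a:=\max(0,\ a_+-a_-,\ a_+-y,\ y-a_-),$$
and we use the convention $\infty\cdot0=0$.

**Theorem 4.1.** *Assume (H). Let $g$ be admissible, $\gamma_n\to0$ and $n\gamma_n\to A\in[0,\infty]$.*

1. *If $D\ge1$, or if $A\bar a<\bar\kappa$, then $\hat g_A-g$ is bounded and*
$$\lim_{n\to\infty}w_n(g,y)=\bar w_A:=\sup_{r\in\mathbb R}\big\{V_A(x+r)-yr-c_A(r)\big\}-\omega T<\infty .$$
2. *If $D=0$ and $A\bar a>\bar\kappa$, then $w_n(g,y)\to+\infty$.*

The proof and the strategies are given in Section 5. The supremum over $r$ is the cost of starting from the wrong hedge. It disappears when the delta is exchanged at the mid-price together with the option.

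**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that $D\ge1$ or $A(a_+-a_-)^+<\bar\kappa$. Then the rescaled indifference price satisfies*
$$w_n\big(g,V_A'(x)\big)-w_n(0,0)\longrightarrow V_A(x).$$
*For $A>0$, the limit equals the Bachelier price $V_0(x)$ if and only if $g$ is $c_A$-semiconcave. If $g'$ is Lipschitz, this is the case for all sufficiently small $A$.*

*Proof.* We first check the condition of Theorem 4.1(1) for $y=V_A'(x)$, when $D=0$ and $A>0$. The difference $\hat g_A-g$ is bounded, by the theorem applied with $y=a_+$. Letting $r\to\pm\infty$ in (3.2) gives
$$a_+-\bar\kappa/A\le\hat g_A'\le a_-+\bar\kappa/A\qquad\text{a.e.}$$
If $A=\infty$, this yields $\bar a=0$. If $A<\infty$, neither inequality is an equality almost everywhere, because $\hat g_A-g$ is bounded. Both are then strict for $V_A'(x)$, so $A\bar a<\bar\kappa$.

For $A>0$ the function $V_A$ is $c_A$-semiconcave, so in every case the supremum in $\bar w_A$ is attained at $r=0$. Also $w_n(0,0)\to-\omega T$. This proves the convergence.

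By continuity, $V_A(x)=V_0(x)$ if and only if $\hat g_A=g$. If $g'$ is Lipschitz, then $g(x+r)-g(x)-g'(x)r\le C\min(r^2,|r|)$. On the other hand $c_A(r)\ge c_A(1)\min(r^2,|r|)$, and $c_A(1)\to\infty$ as $A\to0$. ∎

**Corollary 4.3 (calls).** *In the same setting, let $g(x)=ax^+$ with $a>0$, so that the agent has written $na$ calls, and let $0\le y\le a$.*

1. *If $D=0$, then $w_n(g,y)$ has a finite limit when $Aa<\log(1/p_*)$, and tends to $+\infty$ when $Aa>\log(1/p_*)$.*
2. *There is a universal constant $k_0\in(0,1/96]$ such that, for any $D\ge0$,*
$$V_A(x)-V_0(x)\sim k_0\Big(\frac{A\sigma^2}{m}\Big)^2a^5\,\frac{e^{-x^2/(2\sigma^2T)}}{\sqrt{2\pi\sigma^2T}}\qquad\text{as }A\to0 .$$

*Proof.* The first claim is Theorem 4.1 with $\bar a=a$.

For the second, let $\psi$ be the face-lift of $x^+$ for the modulus $c^\circ(r)=\int_0^{|r|}\sqrt{2v}\,dv$, and let $k_0=\int(\psi-x^+)\,dx$. Consider the function equal to $(x+\frac14)^2$ on $[-\frac14,\frac14]$ and to $x^+$ elsewhere. It is a $c^\circ$-semiconcave majorant of $x^+$, since $\min(2v,1)\le\sqrt{2v}$. So $\psi-x^+$ has compact support and $k_0\le1/96$. Since $x^+$ violates (3.2) at $0$, we have $k_0>0$.

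By scaling, the face-lift of $ax^+$ for the modulus $l^{-1/2}c^\circ$ is $a^3l\,\psi(x/(a^2l))$. The area between this function and the payoff is $k_0a^5l^2$.

Put $l=A\sigma^2/m$, fix $\beta\in(0,1)$, and take $C_1$ large. By Proposition 3.1, for small $A$,
$$(1-\beta)\,l^{-1/2}c^\circ(r)\le c_A(r)\le(1+\beta)\,l^{-1/2}c^\circ(r)\qquad\text{for }|r|\le C_1A.$$
For $|r|\ge C_1A$, all three moduli exceed $2a|r|$ by convexity, and (3.2) is then automatic for $a$-Lipschitz functions. Hence $\hat g_A$ lies between the face-lifts for the two outer moduli. These differ from $g$ only on an interval that shrinks to $0$. Integrate against the Gaussian density, then let $A\to0$ and $\beta\to0$. ∎

#### Financial interpretation

1. *Hedging and market making separate.* The profit $\omega T$ depends neither on the option nor on $A$. The spread and the fee do not enter $V_A$, and the volatility is not corrected.
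2. *The agent prices gaps, although the limiting price is continuous.* A run of $nr$ ticks in a time of order $n$, with few fills on the useful side, has probability $e^{-O(n)}$. It causes a loss of order $n^2$, so it matters once $\gamma_n$ is of order $1/n$. The modulus $c_A(r)$ accounts both for the improbability of the run and for the gains on the lots bought along the way.
3. *Weak adverse selection protects the hedger.* In a rally the agent must buy on the weak side. Take constant intensities and $\lambda_\pm=\lambda(1\pm\rho)/2$, as in [10]. Then
$$p_*=\frac{(1+\alpha)h}{2h+(1-\rho)\lambda\,(1-\vartheta_-(\{0\}))}.$$
Both $\alpha<0$ and $\rho<0$ raise the threshold. These are the signs reported in [10], where their agreement is identified as a limit on market making profits.

## 5 Value function and optimal controls: proof of the limit theorem

### 5.1 The lower bound

We first bound what any strategy can earn during a price run.

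**Lemma 5.1.** *Fix $A'\in(0,\infty)$, $k\in\mathbb N$ and $\beta>0$, and let $\gamma=A'/n$. There is $K$ such that the following holds for large $n$. For every strategy, bounded stopping time $\varrho$ and integer $|R|\le kn$, there are a stopping time $\varrho'\in[\varrho,\varrho+Kn]$ and an event $E$, on which $\Delta P=R$ and $|\Delta Y|\le Kn$, such that*
$$\mathbb E_\varrho\big[\mathbf 1_Ee^{-\gamma\Delta\Pi}\big]\ge\exp\big(-\gamma[Y_\varrho R+c_\gamma(R)+\beta n^2]\big).$$

*Proof.* We may assume $R\ge1$. Define $\tau_j,\xi_j$ from time $\varrho$. For $d\ge2$, let $E$ be the event that $\Theta_{\tau_j}-\Theta_{\tau_{j-1}}\le d$ for all $j\le R$. Let $\varrho'=\tau_R\wedge(\varrho+dkn)$ and $K=(L+D)dk$. On $E$, summation by parts gives
$$\int_{(\varrho,\varrho']}Y_{t-}dP_t=Y_\varrho R+\int_{(\varrho,\varrho']}(P_{\tau_R}-P_t)\,dY_t .$$
Here $dY\le dB$, and $0\le P_{\tau_R}-P_t\le R-j+1+d$ on $(\tau_{j-1},\tau_j]$. Also $\xi_j\le(L+D)d$. By (2.1),
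$$\Delta\Pi\le Y_\varrho R+\sum_{j=2}^R(R-j)\xi_j+C_dn\qquad\text{on }E.$$

By (H), the constraint for $j=1$ has conditional probability bounded away from zero. Let $\kappa^d(u)=-\log\mathbb E[e^{-u\xi};\Theta_{\tau_1}\le d]$, started from $(+1,0)$. By regeneration, the passages $j\ge2$ contribute the factor $\exp(-\sum_{i=0}^{R-2}\kappa^d(\gamma i))$, and
$$\sum_{i=0}^{R-2}\kappa^d(\gamma i)\le\gamma c_\gamma(R)+kn\sup_{u\le A'k}(\kappa^d-\kappa)(u).$$
The supremum tends to $0$ as $d\to\infty$. Choose $d$ so that it is at most $A'\beta/(2k)$. The remaining errors in the exponent are $O(1)=o(\gamma n^2)$. ∎

**Proposition 5.2.** *For every $A\in[0,\infty]$, $\ \liminf_n w_n(g,y)\ge\bar w_A$, whether $\bar w_A$ is finite or not.*

*Proof.* If $A=0$, this follows from $\mathcal E^{\gamma_n}_0\ge\mathbb E$ and Proposition 2.1(1)–(2).

Let $A>0$ and take $A_k\uparrow A$ with $0<A_k<A$. We use Proposition 3.2 with $c^k=c_{A_k}$. Fix $k$ and $\beta>0$. By monotonicity in the risk aversion, we may replace $\gamma_n$ by $\gamma=A_k/n$. For a given strategy, put
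$$J_\varrho:=\mathcal E^\gamma_\varrho\big[n^2g(P_H/n)-(\Pi_H-\Pi_\varrho)\big].$$
All estimates below hold for large $n$, uniformly in the strategy. Let $C_0$ be the constant of Proposition 2.1(2). We say that a Lipschitz function $f$ is a *minorant* on a time interval if, for all stopping times $\varrho$ with values in it,
$$J_\varrho\ge n^2f(P_\varrho/n)-C_0|Y_\varrho| .$$

*Step 1: one run.* Let $f$ be a minorant on $[t_0,t_1]$, and let $\varrho$ take values in $[t_0,t_1-Kn]$. The tower property and Lemma 5.1 give, for all integers $|R|\le kn$,
$$J_\varrho\ge\Big\{n^2f\Big(\frac{P_\varrho+R}n\Big)-Y_\varrho R-c_\gamma(R)\Big\}-C_0|Y_\varrho|-2\beta n^2.\tag{5.1}$$
Let $\mathsf M$ be the maximum over $R$ of the term in braces. Rounding $nr$ to an integer and using (3.1) gives
$$\mathsf M\ge n^2\mathcal T_kf(P_\varrho/n)-Cn-|Y_\varrho| .$$
The choice $R=-n\operatorname{sgn}Y_\varrho$ gives
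$$\mathsf M\ge n^2\mathcal T_kf(P_\varrho/n)-Cn^2+n|Y_\varrho| .$$
Averaging the two bounds, with weight $(C_0+1)/n$ on the second, yields $\mathsf M\ge n^2\mathcal T_kf(P_\varrho/n)-Cn+C_0|Y_\varrho|$. Hence $\mathcal T_kf-3\beta$ is a minorant on $[t_0,t_1-Kn]$.

*Step 2: a cascade of runs before maturity.* Let $t_*=H-n^{3/2}$. By Jensen's inequality and Proposition 2.1(1)–(2), $g-\beta$ is a minorant on $[t_*,H]$. After $k$ applications of Step 1, $g_k-(3k+1)\beta$ is a minorant at time $t_*$.

*Step 3: diffusion and an initial run.* For $\varrho\le Kn$, Jensen's inequality gives $J_\varrho\ge\mathbb E_\varrho[J_{t_*}-(\Pi_{t_*}-\Pi_\varrho)]$. The last estimate of Step 1 cancels the inventory term, so that
$$J_{t_*}\ge n^2\big(g_k(P_{t_*}/n)-(3k+1)\beta\big).$$
By Proposition 2.1(1)–(2), the function $\mathbb Eg_k(\cdot+\sigma W_T)-\omega T-(3k+2)\beta$ is therefore a minorant on $[0,Kn]$. Apply (5.1) at $\varrho=0$ with $R=\lfloor nr\rfloor$, where $|r|\le k$. Letting $n\to\infty$ and then $\beta\to0$,
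$$\liminf_nw_n\ge\mathbb Eg_k(x+r+\sigma W_T)-yr-c_{A_k}(r)-\omega T .$$
Let $k\to\infty$ by monotone convergence, and take the supremum over $r$. ∎

*Proof of Theorem 4.1(2).* It suffices to show that $\bar w_A=\infty$. If $a_+-y$ or $y-a_-$ exceeds $\bar\kappa/A$, let $r\to\pm\infty$ and use $V_A\ge g-C$. Otherwise $a_+-a_->\bar\kappa/A$. If $\hat g_A$ were finite, letting $r\to+\infty$ in (3.2) would give $\hat g_A'\ge a_+-\bar\kappa/A>a_-$ almost everywhere. This contradicts $\hat g_A\ge g$ near $-\infty$. ∎

### 5.2 The hedging strategy

Until the last paragraph of Section 5.3, we assume that $A>0$ and that the condition of Theorem 4.1(1) holds. We write $\gamma=\gamma_n$. The agent will hedge a smooth payoff that satisfies (3.2) with some room to spare.

**Lemma 5.3.** *The function $\hat g_A-g$ is bounded and $\bar w_A<\infty$. For each $\beta>0$ there are $\eta\in(0,1/2)$ and $f\ge g$, with bounded derivatives of orders $1$ to $4$, such that for large $n$ and all $z,r$,*
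$$f(z+r)-f(z)-f'(z)r\le(1-2\eta)c_{n\gamma}(r),\tag{5.2}$$
$$\mathbb Ef(x+r+\sigma W_T)-yr-(1-2\eta)c_{n\gamma}(r)\le\bar w_A+\omega T+\beta.\tag{5.3}$$

*Proof.* By assumption there are $\eta_0\in(0,1)$ and $r_0>0$ such that $\bar a|r|\le(1-\eta_0)c_A(r)$ for $|r|\ge r_0$. Let $f_0\ge g$ be a smooth function whose derivative passes monotonically from $a_-$ to $a_+$ on a compact interval, and is constant outside it. Then $f_0-g$ is bounded.

We can take $f_0$ to be $(1-\eta_0)c_A$-semiconcave. Indeed, if $a_+\le a_-$ it is concave. Otherwise $c_A(r_0)>0$ and
$$f_0(z+r)-f_0(z)-f_0'(z)r\le\min(\|f_0''\|_\infty r^2,\ \bar a|r|),$$
and it suffices to make $\|f_0''\|_\infty$ small by lengthening the interval.

It follows that $g\le\hat g_A\le f_0$. Since $\mathbb Ef_0(x+r+\sigma W_T)-yr\le C+\bar a|r|$, we also have
$$\sup_r\big\{\mathbb Ef_0(x+r+\sigma W_T)-yr-(1-\eta_0)c_A(r)\big\}<\infty .$$
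In particular $\bar w_A<\infty$.

For small $b>0$, let $f$ be a mollification of $(1-b)\hat g_A+bf_0$ at scale $b$, plus a constant $Cb$ that ensures $f\ge g$. By taking convex combinations, (5.2) and (5.3) hold with $(1-b\eta_0)c_A$ in place of $(1-2\eta)c_{n\gamma}$, once $b$ is small enough. Since $c_{n\gamma}\ge\min(1,A/(n\gamma))\,c_A$, we may take $\eta=b\eta_0/3$. ∎

Fix $\beta,\eta,f$ as in the lemma. Constants may now depend on them. For $t\le H$, let
$$U(t,p):=n^2\,\mathbb Ef\big(p/n+\sigma W_{T-t/n^2}\big).$$
Then $U_t+\frac12\sigma^2U_{pp}=0$ and $U(H,p)\ge n^2g(p/n)$. Moreover
$$|U_p|\le Cn,\qquad|U_t|+|U_{pp}|\le C,\qquad|U_{tp}|+|U_{ppp}|+|U_{tt}|\le C/n,$$
and, by (5.2) and (3.1),
$$U(t,p+R)-U(t,p)-U_p(t,p)R\le(1-2\eta)c_\gamma(R).\tag{5.4}$$
Define the *mismatch* and the *loss process* by
$$Z_t:=U_p(t,P_t)-Y_t,\qquad\Lambda_t:=U(t,P_t)-\Pi_t+\omega t .$$
The jumps of $Z$ are bounded.

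**The strategy.** Given a large constant $K$, the agent alternates between two phases until time $H$, starting with the first.

1. *Rebalancing.* If $Z>0$, she uses the buying strategy until $Z\le0$. If $Z<0$, she uses the selling strategy until $Z\ge0$.
2. *Market making.* She uses the greedy strategy until the clock $\Theta$ has advanced by at least $K$.

The key point is that the loss in a rebalancing phase can be read off the price records, whatever the price does between them.

**Lemma 5.4.** *Let $(\varrho,\varrho']$ be a buying phase. Define $\tau_j,\xi_j$ from time $\varrho$, and for integers $R\ge0$ put*
$$\Xi_R:=\sum_{j=1}^R(R-j)\xi_j,\qquad\Phi_R:=U(\varrho,P_\varrho+R)-U(\varrho,P_\varrho)-Y_\varrho R-\Xi_R .$$
*Then, pathwise, $\ \Delta\Lambda\le\Phi^*+C\Delta\Theta$, where $\Phi^*:=\sup_{R\ge0}\Phi_R$.*

*Proof.* Let $P_\varrho+R$ be the maximum of $P$ during the phase. In $-\int Y_{t-}dP_t$, pair each downward jump from $p+1$ to $p$ with the next upward jump from $p$ to $p+1$, if there is one in the phase. Since $Y$ is nondecreasing, each pair contributes at most $0$.

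The unpaired upward jumps occur at $\tau_1,\dots,\tau_R$. As $Y_{\tau_j-}\ge Y_\varrho+\xi_1+\dots+\xi_{j-1}$, they contribute at most $-Y_\varrho R-\Xi_R$.

There is one unpaired downward jump for each $p$ with $P_{\varrho'}\le p<P_\varrho+R$. It occurs at a time $t_p$ which decreases with $p$. Since $Z_{t_p-}\ge0$, it contributes
$$Y_{t_p-}\le U_p(t_p,p+1)\le U(t_p,p+1)-U(t_p,p)+C .$$
The times $t_p$ are ordered and $|U_t|\le C$. So these terms telescope to at most
$$U(\varrho,P_\varrho+R)-U(\varrho',P_{\varrho'})+C\Delta\Theta .$$
Adding the three contributions and using (2.1), we obtain $\Delta\Lambda\le\Phi_R+C\Delta\Theta$. ∎

### 5.3 The upper bound

**Proposition 5.5.** *For $K$ large enough, the above strategy satisfies*
$$\limsup_n\,n^{-2}\,\mathcal E_0^\gamma\big[n^2g(P_H/n)-\Pi_H\big]\le\bar w_A+C'\beta,$$
*where $C'$ depends only on the market and on $T$.*

*Proof.* Choose $q>1$ and $R_1\ge4$ such that $(1-2/R_1)^2q^{-2}\ge1-\eta$. Put $\gamma'=q\gamma$ and $\gamma''=q^2\gamma$. In Steps 1 to 3, $(\varrho,\varrho']$ is a buying phase and $b:=Z_\varrho$.

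Dropping $\xi_1$ and using independence, we have for $u>0$ and $R\ge2$
$$-\log\mathbb E_\varrho e^{-u\Xi_R}\ge\sum_{i=1}^{R-2}\kappa(ui)\ge u\,c_u(R-2)\ge(1-2/R)^2\,u\,c_u(R).\tag{5.5}$$
Since $c_{\gamma''}\ge q^{-2}c_\gamma$, it follows that for $R\ge R_1$
$$\mathcal E^{\gamma''}_\varrho[\Phi_R]\le U(\varrho,P_\varrho+R)-U(\varrho,P_\varrho)-Y_\varrho R-(1-\eta)c_\gamma(R).\tag{5.6}$$

*Step 1: length of a rebalancing phase.* If the phase is still running at time $\varrho+t$, then
$$B_{\varrho+t}-B_\varrho\le b+C|P_{\varrho+t}-P_\varrho|+Ct/n .$$
For $t\ge4b/m$ and large $n$, this has probability at most $Ce^{-t/C}$, by Proposition 2.1(4). Moreover $N$ is dominated by a Poisson process. Hence there is $u_0>0$ with $\mathcal E_\varrho^{u_0}[\Delta\Theta]\le C(1+b)$. Since $\gamma\to0$, Lemma 5.4 and (1.1) give, for large $n$,
$$\mathcal E_\varrho^{\gamma'}[\Delta\Lambda]\le\mathcal E_\varrho^{\gamma''}[\Phi^*]+C(1+b).\tag{5.7}$$

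*Step 2: the first phase.* Here $\varrho=0$ and $b\le Cn$. Put $v=\bar w_A+\omega T+\beta$. By (5.3) and (5.6), allowing for the rounding of $P_0$ and $Y_0$,
$$\Lambda_0+\mathcal E_0^{\gamma''}[\Phi_R]\le n^2v+Cn+R-\eta c_\gamma(R),\qquad R\ge R_1 .$$
For $R<R_1$ we have directly $\Lambda_0+\Phi_R\le n^2v+Cn$.

By (3.1), $\gamma c_\gamma(R)\ge R\kappa(1)/2$ for $R\ge1/\gamma$. Therefore $\sum_Re^{\gamma''(R-\eta c_\gamma(R))}\le C/\gamma$. We bound the supremum over $R$ by the sum, and use (5.7) and $1/\gamma=O(n)$. At the end $\varrho_1$ of the first phase, this gives
$$\mathcal E^{\gamma'}_0[\Lambda_{\varrho_1}]\le n^2v+O(n\log n).\tag{5.8}$$

*Step 3: later rebalancing phases.* We claim that for each $\zeta\in(0,1)$ there is $C_\zeta$ with the following property. For any fixed $\bar b$ and all large $n$,
$$\mathcal E^{\gamma'}_\varrho[\Delta\Lambda]\le C\zeta b^2+C_\zeta\qquad\text{on }\{b\le\bar b\},\tag{5.9}$$
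where $C$ does not depend on $\zeta$ or $\bar b$.

With $\Gamma=\|f''\|_\infty$ we have $\Phi_R\le bR+\Gamma R^2-\Xi_R$. Since $\kappa(s)/s\to\infty$ as $s\to0$, we can fix $s>0$ with $\kappa(s)/8\ge s(\Gamma+2/\zeta)$. Let $R_0=\max(4,\zeta b)$. We distinguish three ranges of $R$.

(a) If $R\le R_0$, then $\Phi_R\le bR_0+\Gamma R_0^2\le C\zeta b^2+C_\zeta$.

(b) If $R_0<R\le s/\gamma''$, take $u=s/R\ge\gamma''$. By (5.5) and (3.1),
$$\mathbb E_\varrho e^{u\Phi_R}\le\exp\big(sb+s\Gamma R-R\kappa(s)/8\big)\le e^{-sR/\zeta}.$$
As $(e^{\gamma''z}-1)^+\le(\gamma''/u)e^{uz}$ for all $z$, we get
$$\mathbb E_\varrho(e^{\gamma''\Phi_R}-1)^+\le\gamma''(R/s)e^{-sR/\zeta}.$$
The sum over this range is at most $\gamma''C_\zeta$.

(c) If $R>s/\gamma''$, then (5.4), (5.6) and (3.1) give, for large $n$,
$$\mathbb E_\varrho e^{\gamma''\Phi_R}\le e^{\gamma''(bR-\eta c_\gamma(R))}\le\exp\big(\gamma''\bar bR-\tfrac12\eta R\,\kappa(s/q^2)\big).$$
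Since $\gamma''\to0$, the sum over this range is exponentially small in $1/\gamma''$. It is therefore at most $\gamma''$ for large $n$.

Finally,
$$e^{\gamma''\Phi^*}\le\max_{R\le R_0}e^{\gamma''\Phi_R}+\sum_{R>R_0}(e^{\gamma''\Phi_R}-1)^+,$$
and the maximum is at least $1$ because $\Phi_0=0$. Thus $\mathcal E_\varrho^{\gamma''}[\Phi^*]\le C\zeta b^2+C_\zeta$, and (5.9) follows from (5.7).

*Step 4: one cycle.* Let now $(\varrho,\varrho']$ be a market making phase. Then $|Z_\varrho|\le C$ and $\Delta\Theta\le K+1$. Taylor's formula at $(\varrho,P_\varrho)$ and the heat equation give
$$\Delta\Lambda=Z_\varrho\Delta P+\tfrac12U_{pp}\big[(\Delta P)^2-\sigma^2\Delta t\big]-\big[\Delta\Pi-Y_\varrho\Delta P-\omega\Delta t\big]+O(K^3/n).$$
For large $n$, we thus have $|\Delta\Lambda|\le CK^2$ and, by Proposition 2.1, $\mathbb E_\varrho\Delta\Lambda\le C\sqrt K$. The final mismatch $b=|Z_{\varrho'}|$ is at most $C(1+|\Delta P|+|\Delta Y|)$. Hence $b\le CK$ and $\mathbb E_\varrho b^2\le CK$. The constants here do not depend on $K$.

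Call *cycle* this phase together with the following rebalancing phase. By the tower property and (5.9), the functional $\mathcal E^{\gamma'}_\varrho$ of the increment of $\Lambda$ over the cycle is at most
$$\mathcal E^{\gamma'}_\varrho\big[\Delta\Lambda+C\zeta b^2+C_\zeta\big]\le C\sqrt K+C\zeta K+C_\zeta+o(1).$$
The last inequality holds because the variable in brackets is bounded uniformly in $n$, and $\gamma'\to0$. Choose first $\zeta$, then $K$, so that the right-hand side is at most $\beta K$ for large $n$. All these estimates also hold for phases cut short at $H$.

*Step 5: summation.* The number $\mathsf N$ of cycles started before $H$ is at most $1+\Theta_H/K$. By Step 4, the process $\exp(\gamma'[\Lambda-\beta K\times\text{number of cycles completed}])$ is a supermartingale along the ends of the cycles, the last of which ends at $H$. Fatou's lemma and (5.8) give
$$\mathcal E_0^{\gamma'}[\Lambda_H-\beta K\mathsf N]\le n^2v+o(n^2).$$
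By (1.1), with $u=q\gamma/(q-1)\to0$,
$$\mathcal E_0^\gamma[\Lambda_H]\le n^2v+o(n^2)+\mathcal E_0^u\big[\beta(K+\Theta_H)\big].$$
Let $\bar\lambda$ bound the total event rate. Poisson domination shows that the last term is at most $\beta(1+\bar\lambda)Tn^2+o(n^2)$. Since $n^2g(P_H/n)-\Pi_H\le\Lambda_H-\omega H$, the proposition follows. ∎

*Proof of Theorem 4.1(1).* For $A>0$, combine Lemma 5.3 with Propositions 5.2 and 5.5, and let $\beta\to0$.

For $A=0$, monotonicity in the risk aversion gives $\limsup_nw_n\le\bar w_{A'}$ for every small $A'>0$. Recall that $c_{A'}(r)\ge c_{A'}(1)\min(r^2,|r|)$, and that $c_{A'}(1)\to\infty$ as $A'\to0$. Any mollification of $g$ is therefore $c_{A'}$-semiconcave for small $A'$, so $\hat g_{A'}\to g$ uniformly. Also $\sup_r\{C|r|-c_{A'}(r)\}\to0$. Thus $\bar w_{A'}\to\bar w_0$, and Proposition 5.2 completes the proof. ∎

**Remark 5.6.** Our strategy keeps $|Y|\le Cn$. Theorem 4.1 is therefore unchanged if one adds the terminal penalty $Y_H^2$ of [10], with any nonnegative coefficient that tends to zero.

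## 6 Conclusion and further developments

We have derived an option price from the execution mechanism of a Markov renewal order book, for vanishing risk aversion. The microstructure enters this price only through the volatility $\sigma$ and the exponent $\kappa$. The frictionless price, the concave envelope and the gamma constraint are extreme cases of a single face-lift.

Three cases are not settled here.

- The borderline $D=0$, $A\bar a=\bar\kappa$, where we have only the lower bound of Proposition 5.2.
- Jump intensities that vanish for large elapsed times. Long quiet periods may then compete with price runs.
- A fixed risk aversion, which is the analogue of the scaling in [2]. Monotonicity gives $\liminf_n w_n\ge\bar w_\infty$, so the rescaled cost of calls hedged by limit orders alone is infinite there too. When the limit is finite we expect a nonlinear equation, but we have not proved this.

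## Appendix: Proof of Proposition 2.1

The generator of $(I,S)$ is
$$\mathcal A\chi(i,s)=\partial_s\chi(i,s)+\sum_\nu h_\nu(s)\big[\chi(\nu i,0)-\chi(i,s)\big].$$
By (H), $\mathcal R$ maps bounded functions to bounded Lipschitz functions, and $(\mathcal R\varphi)'=h\mathcal R\varphi-\varphi$. For a bounded function $\varphi(i,s)=\varphi^e(s)+i\varphi^o(s)$, put
$$\bar\varphi=\mathcal R\varphi^e(0)/\bar\tau,\qquad\chi=\mathcal R(\varphi^e-\bar\varphi)+i\big(\mathcal R\varphi^o+\theta\,\mathcal R\varphi^o(0)\big).$$
Then $\chi$ is bounded and $\mathcal A\chi=\bar\varphi-\varphi$. Therefore
$$\int_0^t\varphi(I_u,S_u)\,du=\bar\varphi\,t+\text{martingale}+O(1),\tag{A.1}$$
where the martingale has bounded jumps and its bracket grows at a bounded rate.

After compensating the jumps, the same decomposition holds for $B$, with mean rate $m$. It holds with mean rate $0$ for $P$ and for the greedy inventory, whose compensators are odd in $i$. This proves the bounds on $\mathbb E_\varrho\Delta P$, $\mathbb E_\varrho(\Delta P)^2$ and $\mathbb E_\varrho(\Delta Y)^2$. Bernstein's inequality for martingales with bounded jumps gives (4).

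Since $\theta'=h\theta-\mu/(1-\alpha)$, the process $M:=P+I\theta(S)$ is a martingale. Between consecutive jumps of directions $j$ and $j'$, its increment is $(j'-\alpha j)/(1-\alpha)$, which has variance $(1+\alpha)/(1-\alpha)$. So $\langle M\rangle$ is of the form (A.1) with mean rate $\sigma^2$. Hence $\mathbb E_\varrho(\Delta M)^2=\sigma^2\mathbb E_\varrho\Delta t+O(1)$. Together with $\Delta P=\Delta M+O(1)$, this gives the second-moment estimate in (1).

The jumps of $M$ are bounded, and $\langle M\rangle_t/t\to\sigma^2$ in probability along any sequence of initial states. The martingale central limit theorem [12, Chapter VIII] then gives convergence in law of $(P_t-P_0)/\sqrt t$ along any such sequence. The second moments are bounded, so the convergence holds in the Wasserstein-1 distance. This proves (1).

Next, value each execution at the price $M$ just after the event, and let $\mathcal G$ be the sum of the resulting gains. The gain per lot is

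- $\delta-\varepsilon-\nu\theta(S)$ for a small trade on side $\nu$;
- $-(\delta+\varepsilon+\theta(0))$ for a limit order crossed by a jump;
- $\pm I\theta(0)-\delta-\varepsilon$ for a market buy or sell order.

Thus $\mathcal G_t-\int_0^tG(S_u)\,du$ is a supermartingale, and it is a martingale while the greedy strategy is used. Integration by parts gives
$$\Delta\Pi-Y_\varrho\Delta P=\int_{(\varrho,\varrho']}(Y_{t-}-Y_\varrho)\,dM_t+\Delta\mathcal G-\Delta Y\,I_{\varrho'}\theta(S_{\varrho'}).\tag{A.2}$$
With (A.1) for $\varphi=G$, and $\mathbb E_\varrho|\Delta Y|\le C\sqrt K$ for the greedy strategy, this proves (3).

For (2), it remains to bound the last term of (A.2) when $\varrho'=t$ is deterministic. By (H), the price jumps contain a Poisson stream of rate $2\underline h$ whose directions are fair coin tosses. After one such jump, $I\theta(S)$ has mean zero by symmetry. Hence
$$|\mathbb E_{t-k}[I_t\theta(S_t)]|\le Ce^{-2\underline hk}.$$
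Split $\Delta Y$ over the intervals $(t-k-1,t-k]\cap(\varrho,t]$, $k\ge0$. Each piece is known at time $t-k$ and has conditional absolute mean at most $C$ given the past at $\varrho$. Summing over $k$ gives $|\mathbb E_\varrho[\Delta Y\,I_t\theta(S_t)]|\le C$, and (2) follows from (A.2). ∎
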